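# On the Optimality of Federated Averaging under Zero Average Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. showed that Federated Averaging (FedAvg) with $H$ local steps solves strongly convex problems of condition number $\kappa\ge H$ in $O((\kappa/H)\log(1/\epsilon))$ rounds, provided that the *average drift at optimum* vanishes. This rate is not accelerated, and identical clients would allow $\sqrt\kappa/H$ in place of $\kappa/H$. We determine how far the rate can be improved by any algorithm that uses $H$ gradients per client per round, with unrestricted memory and messages. Assume that $\kappa$ and $\kappa/H$ exceed absolute constants. For deterministic algorithms, the optimal number of rounds is $\Theta(\min\{\sqrt\kappa,\kappa/H\}\log(1/\epsilon))$. Thus plain FedAvg is minimax optimal once $H\ge\sqrt\kappa$, and below this threshold local steps do not help. For randomized algorithms, the optimal number is $\Theta(\sqrt{\kappa/H}\log(1/\epsilon))$. Both lower bounds use only two clients and make no linear-span assumption.

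## 1 Introduction

In federated learning, clients train a common model without sharing their data, and communication rounds are the scarce resource. The standard method is FedAvg [13], which averages the clients' models after every $H$ local steps. Analyses based on gradient dissimilarity predict that heterogeneous data slow it down considerably. Wang et al. [19] proposed a different measure, the average drift at optimum $\rho$. It records how far the averaged model moves when local training starts at the global minimizer. They found $\rho$ to be nearly zero on several real tasks. For smooth, strongly convex clients with $\rho=0$, they proved that FedAvg with exact gradients needs $O(\max\{1,\kappa/H\}\log(1/\epsilon))$ rounds, just as it does on identical clients.

This guarantee appears to leave much room. On identical clients, Nesterov's method replaces $\kappa/H$ by $\sqrt\kappa/H$. If zero drift makes heterogeneity harmless, then some combination of server momentum, local momentum and control variates should come close to that rate. Existing lower bounds do not settle the matter, because they concern particular algorithms or other problem classes.

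**Contributions.** We find the minimax round complexity of the zero-drift class up to constant factors. We state the results here for the local learning rate $1/L$; Section 5 covers all smaller rates as well.

Our main result, Theorem 1, is that every deterministic algorithm needs $\Omega(\min\{\sqrt\kappa,\kappa/H\}\log(1/\epsilon))$ rounds. So the better of accelerated gradient descent and plain FedAvg is optimal. For $H\ge\sqrt\kappa$, no deterministic method improves the rate of [19] by more than a constant.

The difficulty is that zero drift gives away information. It provides a second equation for the minimizer, and the adversary must satisfy this equation exactly while answering arbitrary queries. In Section 4 we construct clients whose local trajectories pass through $H$ separate regions. Each constraint can be hidden in the regions that the algorithm has not just inspected, and the trajectory still returns exactly to the minimizer.

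We then show that the restriction to deterministic algorithms is necessary. Theorem 3 gives a randomized method that needs $O(\sqrt{\kappa/H}\log(1/\epsilon))$ rounds under the same gradient budget, and Theorem 2 shows that this is optimal. At $H=\sqrt\kappa$, a constant-factor error reduction therefore costs $\Theta(\sqrt\kappa)$ rounds deterministically, $\Theta(\kappa^{1/4})$ rounds with randomization, and $O(1)$ rounds on identical clients.

## 2 Preliminaries and Related Work

**Problem Formulation.** We minimize $F=\mathbb E_c F_c$, where $\mathbb E_c$ is a weighted average over finitely many clients. Each $F_c$ is $L$-smooth and $\mu$-strongly convex on a Euclidean space. We write $\kappa=L/\mu$ and $w^*=\arg\min F$.

**Update Rule of FedAvg.** Fix $H\ge1$ and $0<\eta\le1/L$. Let $\Phi_c(w)$ be the result of $H$ gradient steps on $F_c$ with learning rate $\eta$, started at $w$. FedAvg iterates $w^{(t+1)}=\mathbb E_c\Phi_c(w^{(t)})$. The average drift at optimum [19] is
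$$\rho=\frac{\|w^*-\mathbb E_c\Phi_c(w^*)\|}{\eta H}.$$

**Assumption 1 (Zero Drift).** For the given pair $(\eta,H)$, we have $\rho=0$.

**Assumption 2 (Ill-Conditioned Regime).** We have $\kappa\ge2^{27}$ and $\eta\mu H\le2^{-10}$.

We have not tried to optimize numerical constants.

**Algorithms.** We use the intermittent communication model [22]. An algorithm knows $L,\mu,\eta,H$, the client weights and a starting point $w^{(0)}$. In each round, every client makes at most $K$ adaptive queries to $(F_c,\nabla F_c)$ at arbitrary points. Then all parties exchange everything they know. After $T$ rounds the algorithm outputs any point $\hat w$. A randomized algorithm also has a shared random seed. Unless stated otherwise $K=H$, which is the budget of FedAvg.

Let $T_{\rm det}(\epsilon)$ be the least number of rounds with which deterministic algorithms guarantee
$$\|\hat w-w^*\|^2\le\epsilon\|w^{(0)}-w^*\|^2$$
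under Assumption 1, for every dimension and number of clients. Define $T_{\rm rand}(\epsilon)$ in the same way for randomized algorithms with success probability at least $2/3$.

**Theoretical Analysis of FedAvg.** Linear convergence of FedAvg to its own fixed point appears in [11]. Server momentum accelerates this convergence when the averaged update is a gradient field, as it is for quadratics [4, 5]. Accelerated server updates for identically distributed data are analyzed in [8]. The lower bounds in [6, 18] concern FedAvg itself, and [20] bounds the bias of stateless local updates. Drift-corrected methods [7, 14] dispense with Assumption 1, but their round bounds are no better than $\sqrt\kappa$.

Among bounds for broad classes of algorithms, Arjevani and Shamir [1] proved that unrelated clients require $\Omega(\sqrt\kappa\log(1/\epsilon))$ rounds. Closest to our question, Patel et al. [17] showed that accelerated mini-batch SGD is optimal among zero-respecting algorithms for merely convex clients with a shared minimizer, a class in which $\rho=0$. Neither conclusion can extend to our class, on which FedAvg beats $\sqrt\kappa$ when $H\gg\sqrt\kappa$. The minimax results of [16] concern workers that sample from one distribution. To our knowledge, the best previous lower bound for our class was the order $\sqrt\kappa/H$ inherited from identical clients.

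We borrow several ideas. The division of a chain function into odd and even links comes from [1]. Placing a link in components that a deterministic algorithm has not queried comes from the finite-sum bound of Woodworth and Srebro [21]. Our treatment of random rotations and unbounded queries follows [3, 21]. Turning a vector with little loss by many small projections is classical; see, e.g., [9]. Our randomized method combines the control variates of ProxSkip [14] with the gradient tables of [10, 23]. A different combination of ProxSkip with variance reduction appears in [12].

## 3 The Gap Between Zero Drift and Homogeneity

### 3.1 Overview of Existing Upper Bounds

The following baselines are known. The first is a form of the guarantee in [19].

**Lemma 1.** *Let $\epsilon\le1/2$.*

1. *Under Assumption 1, FedAvg satisfies $\|w^{(T)}-w^*\|\le(1-\eta\mu)^{HT}\|w^{(0)}-w^*\|$.*
2. *Restarted accelerated gradient descent on $F$ needs $O(\sqrt\kappa\log(1/\epsilon))$ rounds, with one query per client per round.*
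3. *If the clients are identical, $O(1+(\sqrt\kappa/H)\log(1/\epsilon))$ rounds suffice.*

Parts 1 and 2 use different descriptions of $w^*$: it is the fixed point of FedAvg, and it is the zero of $\nabla F$. A lower bound must defeat algorithms that use both.

### 3.2 Motivating Example: A Chain That Local Steps Must Replenish

This subsection gives intuition only. Suppose that the minimizer has coordinates $q^j$ with $q^2=1-\delta$, and that an algorithm discovers $O(1)$ coordinates per round. It then needs about $\delta^{-1}\log(1/\epsilon)$ rounds. How small can $\delta$ be under zero drift?

During $H$ local steps, strong convexity removes a fraction of order $\eta\mu H$ from each squared coordinate. Zero drift requires this loss to be replaced. Let each coordinate pass a fraction $s\lesssim1$ of its square to the next one. Its net gain is of order $s\delta$, so we need $s\delta\approx\eta\mu H$. This forces $\delta\gtrsim\eta\mu H$.

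Passing the fraction $s$ amounts to a rotation in a coordinate plane. Spread over $\Omega(H)$ gradient steps, the rotation wastes a fraction of order $s^2/(\eta LH)$. Keeping this below $s\delta$ forces $\delta\gtrsim1/\sqrt\kappa$. These two constraints are the two terms of our deterministic bound.

The usual construction gives the odd links to one client and the even links to the other. The clients then end at different points, and averaging wastes a further fraction $s^2$. This forces $\delta\gtrsim\sqrt{\eta\mu H}$. To do better, each client must operate all the links, and yet must be unable to run along the chain by itself. We achieve this by letting the links act at times chosen by the adversary.

## 4 Proposed Hard Instances

Throughout the construction we use Assumption 2, and we set
$$\nu=2\mu,\qquad \ell=L/100,\qquad r=1-\eta\nu .$$
There are two equally weighted clients $c\in\{1,2\}$. By translation, $w^{(0)}=0$.

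**Stages.** One extra coordinate, which acts as a clock, lets us use a different function at each local step. Given $R\ge1$, call $\phi:\mathbb R^d\to\mathbb R$ *regular* if it is convex and $\ell$-smooth, with $\phi(0)=0$ and $\|\nabla\phi(0)\|\le\ell R$.

**Lemma 2.** *Given regular functions $\phi_{c,h}$ for $c\in\{1,2\}$ and $0\le h<H$, there are $L$-smooth, $\mu$-strongly convex functions $F_1,F_2$ on $\mathbb R^d\times\mathbb R$ with the following properties.*

*(a) A query $(x,\tau)$ to $F_c$ addresses one stage $h$, determined by $c$ and $\tau$ alone. The reply is a fixed function of $c,x,\tau,\phi_{c,h}(x)$ and $\nabla\phi_{c,h}(x)$. If $\|x\|\ge4R$, it does not depend on the stage functions at all.*

*(b) Let $x_{c,0}=x^*$ and*
$$x_{c,h+1}=r\,x_{c,h}-\eta\nabla\phi_{c,h}(x_{c,h}).\tag{1}$$
*Suppose that all $\|x_{c,h}\|\le R$, and that $\frac12(x_{1,h}+x_{2,h})=x^*$ for $h=1$ and for $h=H$. Then $w^*=(x^*,0)$ and $\rho=0$.*

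*(c) $\sup_w\|\nabla F_1(w)-\nabla F_2(w)\|=O(\kappa R/\eta)$.*

**Feasible Steps.** For $\xi,\xi'\in\mathbb R^2$, put $\gamma=(r\xi-\xi')/\eta$. Call the step $\xi\to\xi'$ *feasible* if
$$2\|\gamma\|^2\le\ell\langle\gamma,\xi\rangle,\tag{2}$$
and *idle* if $\gamma=0$. Feasibility is invariant under scaling both points. The *hinge* of a feasible step is
$$\psi(z)=\frac{\big(\langle\gamma,z\rangle-\frac12\langle\gamma,\xi\rangle\big)_+^2}{\langle\gamma,\xi\rangle},$$
with $\psi=0$ for an idle step. It is convex and $\ell$-smooth, and $r\xi-\eta\nabla\psi(\xi)=\xi'$. For a step that is not idle, it vanishes on the ball of radius $\langle\gamma,\xi\rangle/(2\|\gamma\|)$ about the origin.

Fix $\delta\in[5120/\sqrt\kappa,\,1/2]$. The lower limit says exactly that $\delta^2\ge2^{17}\nu/\ell$. Set
$$q=\sqrt{1-\delta},\qquad s=32\eta\nu H/\delta,\qquad R=\sqrt{3/\delta}.$$
For $\bar q\in\{0,q\}$, define the curves
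$$U(a)=\big(1-a,\ \bar q(1+a)\big),\qquad W(a)=\big(\sqrt{1-a},\ \bar q\sqrt{1+a}\big).$$
Note that $U(0)=W(0)=(1,\bar q)$.

**Lemma 3.** *(i) For $0\le a\le\delta/4$, the step $U(a)\to U(a+s/H)$ is feasible. Its hinge vanishes on the ball of radius $\delta/10$.*

*(ii) Suppose $H\ge8$ and $s\le1/2$. Let $(P,P')$ be $(U(s/H),W(s))$ or $(W(-s),W(0))$. For every $k\le H$ and every $A\subseteq\{1,\dots,k\}$ with $|A|\ge H/4$, there is a path of $k$ feasible steps from $P$ to $P'$ whose steps outside $A$ are idle. All its points have squared norm at most $3$. If $\bar q=0$, their second coordinates vanish.*

**Links.** Take orthonormal $v_1,\dots,v_n\in\mathbb R^d$, put $v_0=v_{n+1}=0$, and let
$$x^*=\sum_{j=1}^nq^jv_j .$$
Link $j\in\{0,\dots,n\}$ acts on the pair $(\langle v_j,x\rangle,\langle v_{j+1},x\rangle)$. It uses $\bar q=q$ if $j<n$, and $\bar q=0$ if $j=n$.

When a link $j\ge1$ *performs* a feasible step $\xi\to\xi'$, it contributes one term to the stage function. This term is the hinge of $q^j\xi\to q^j\xi'$, evaluated at the link's pair. Link $0$ contributes instead the linear term $\gamma_2\langle v_1,x\rangle$, where $\gamma_2$ is the second coordinate of $\gamma$. Each stage function is the sum of the terms of all links of one parity.

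Call link $j$ *foreign* to client $c$ if $j\equiv c\pmod 2$, and *own* otherwise. We use two instances.

(1) *The relay instance*, for $H\ge8$ and $s\le1/2$. Let $H_1=\lfloor H/2\rfloor$. For each link $j$, choose a set $A_j\subseteq\{H_1,\dots,H-1\}$ with $|A_j|\ge H/4$. For each client:

- At stage $0$, its own links perform $U(0)\to U(s/H)$.
- At stages $1,\dots,H_1-1$, its own links follow the path of Lemma 3(ii) from $U(s/H)$ to $W(s)$, using all these stages. There are $H_1-1\ge H/4$ of them.
- At stages $H_1,\dots,H-1$, each foreign link $j$ follows the path from $W(-s)$ to $W(0)$ that is idle outside $A_j$.

(2) *The split instance*, for $s\le\delta/4$. At every stage $h$, each client's own links perform $U(hs/H)\to U((h+1)s/H)$. Foreign links never appear.

**Lemma 4.** *In both instances, the stage functions are regular, and remain so if any links are deleted. The clients given by Lemma 2 satisfy $w^*=(x^*,0)$ and $\rho=0$. For the relay instance this holds for every choice of the sets $A_j$, and the terms of link $j$ depend on no set other than $A_j$.*

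## 5 Complexity Analysis

### 5.1 Main Results

Under Assumption 2, both of the following numbers are at most $1/2$:
$$\delta_1=\max\Big\{\frac{5120}{\sqrt\kappa},\ 128\,\eta\mu H\Big\},\qquad \delta_2=\max\Big\{\frac{5120}{\sqrt\kappa},\ 16\sqrt{\eta\mu H}\Big\}.$$

**Theorem 1 (Deterministic Algorithms).** *Let Assumption 2 hold, and let $K\ge H$ and $T\ge1$. In every sufficiently large dimension, for every deterministic $T$-round algorithm, there are two $L$-smooth, $\mu$-strongly convex clients with $\rho=0$ on which*
$$\|\hat w-w^*\|^2\ge\frac18\exp\Big(-32\,\delta_1\frac{K}{H}\,T\Big)\,\|w^{(0)}-w^*\|^2>0 .$$

**Theorem 2 (Randomized Algorithms).** *Let Assumption 2 hold, and let $K,T\ge1$. In every sufficiently large dimension, for every randomized $T$-round algorithm, there are two $L$-smooth, $\mu$-strongly convex clients with $\rho=0$ on which, with probability at least $9/10$,*
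$$\|\hat w-w^*\|^2\ge\frac18\exp(-4\delta_2T)\,\|w^{(0)}-w^*\|^2>0 .$$

The next method attains the rate of Theorem 2. It imitates rounds of FedAvg, which we call *sweeps*, but skips most of their gradient queries and most of their averaging steps. Put
$$\lambda=1-\eta\mu,\qquad g_c(w)=F_c(w)-\frac\mu2\|w\|^2,\qquad \theta_t=\Big(\sum_{i=0}^{t-1}\lambda^{2Hi}\Big)^{-1/2}.$$

**Algorithm 1.** Client $c$ keeps a model $z_c=w^{(0)}$, a control variate $m_c=0$, and a table of points $u_{c,h}$ and gradients $y_{c,h}$ for $0\le h<H$. The initial table is never used, because $\theta_1=1$. All coins are independent and are shared by the clients. In sweep $t=1,\dots,S$:

1. For $h=0,\dots,H-1$:
   - With probability $\theta_t$, set $u^+=(1-\theta_t)u_{c,h}+\theta_tz_c$, query $y^+=\nabla g_c(u^+)$, and set $\hat y=y_{c,h}+(y^+-y_{c,h})/\theta_t$. Then replace $(u_{c,h},y_{c,h})$ by $(u^+,y^+)$.
   - Otherwise set $\hat y=y_{c,h}$.
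   - In both cases, update $z_c\leftarrow\lambda z_c-\eta\hat y$.
2. Update $z_c\leftarrow z_c+m_c$.
3. With probability $\theta_t$, communicate $\bar z=\mathbb E_cz_c$. Then set $m_c\leftarrow m_c+\theta_t(\bar z-z_c)$, followed by $z_c\leftarrow\bar z$.

The output is $\hat w=\mathbb E_cz_c$. We write $\mathbf E$ for expectation over the coins.

**Theorem 3.** *Let $\kappa>1$, and let $w^\dagger$ be the fixed point of FedAvg. Algorithm 1 satisfies*
$$\mathbf E\|\hat w-w^\dagger\|^2\le(1-\eta\mu)^{2HS}\|w^{(0)}-w^\dagger\|^2 .$$
*With $H$ queries per client per round, its expected number of rounds is at most $1+4\sqrt S+2S\sqrt{2\eta\mu H}$.*

**Corollary 1 (Minimax Round Complexity).** *Under Assumption 2, for $\epsilon\le1/64$,*
$$T_{\rm det}(\epsilon)=\Theta\Big(\min\Big\{\sqrt\kappa,\frac1{\eta\mu H}\Big\}\log\frac1\epsilon\Big),\qquad T_{\rm rand}(\epsilon)=\Theta\Big(\min\Big\{\sqrt\kappa,\frac1{\sqrt{\eta\mu H}}\Big\}\log\frac1\epsilon\Big).$$

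**The Effects of Local Steps.** Take $\eta=1/L$. For $H\le\sqrt\kappa$, a deterministic algorithm gains only a constant factor from its $H$ queries and from Assumption 1 together. For $H\ge\sqrt\kappa$, local steps help, and plain FedAvg already extracts their full value. Randomized algorithms gain a factor $\sqrt H$ throughout.

**The Effects of Data Heterogeneity.** The guarantee of [19] for FedAvg is the same under zero drift as for identical clients. The optimal rates are not the same. At high accuracy, heterogeneity costs at least a factor of order $\min\{H,\sqrt\kappa\}$ deterministically, and of order $\sqrt H$ with randomization. Table 1 summarizes the comparison.

| Algorithm | Clients | Rounds per factor $\log(1/\epsilon)$ |
|---|---|---|
| Accelerated GD | arbitrary | $O(\sqrt\kappa)$ |
| FedAvg [19] | $\rho=0$ | $O(\kappa/H)$ |
| **Best deterministic (this paper)** | $\rho=0$ | $\Theta(\min\{\sqrt\kappa,\kappa/H\})$ |
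| **Best randomized (this paper)** | $\rho=0$ | $\Theta(\sqrt{\kappa/H})$ |
| Accelerated GD on one client | identical | $O(\sqrt\kappa/H)$, plus one round in total |

*Table 1: Round complexity with $\eta=1/L$ and $H$ queries per client per round, under Assumption 2.*

### 5.2 Extensions

(1) *Nonzero Drift.* The lower bounds hold for every larger class $\{\rho\le\rho_0\}$. Theorem 3 does not use Assumption 1. By contraction,
$$\|w^\dagger-w^*\|\le\lambda^H\|w^\dagger-w^*\|+\eta H\rho ,$$
so $\|w^\dagger-w^*\|\le2\rho/\mu$ whenever $\eta\mu H\le1$. Algorithm 1 therefore has an error floor of the same order as in [19].

(2) *Larger Budgets.* By Theorem 1, a constant-factor increase in the number of queries does not change the deterministic complexity. By Theorem 2, no finite increase changes the randomized complexity.

(3) *Bounded Gradient Dissimilarity.* In our instances $n\ge1/\delta$, so $\|x^*\|^2\ge1/(4\delta)$. By Lemma 2(c), their gradient dissimilarity is $O(\kappa\|w^{(0)}-w^*\|/\eta)$ on the whole space. This is large, but polynomially bounded when $\eta=1/L$. Our lower bounds make no claim about nearly identical clients.

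## 6 Concluding Remarks

We determined the round complexity of strongly convex federated optimization with zero average drift at optimum. With at least $\sqrt\kappa$ local steps, the unaccelerated rate of FedAvg is the best that a deterministic algorithm can achieve. Randomization improves it quadratically, and no algorithm reaches the rate available for identical clients. Our deterministic bound uses non-quadratic clients and assumes zero drift at one pair $(\eta,H)$. The split instance has zero drift after every number of steps up to $H$, so Theorem 2 survives that stronger assumption. We do not know whether Theorem 1 does. The minimax complexity with stochastic gradients also remains open.

## A Proof of Lemma 1

For $\eta\le1/L$, the map $I-\eta\nabla F_c$ is $(1-\eta\mu)$-Lipschitz. Hence $\mathbb E_c\Phi_c$ is $(1-\eta\mu)^H$-Lipschitz. Under Assumption 1 it fixes $w^*$, which proves part 1.

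After $k$ iterations, accelerated gradient descent satisfies $F(w_k)-F(w^*)\le2L\|w_0-w^*\|^2/(k+1)^2$ [2, Theorem 4.4]. By strong convexity, $\lceil4\sqrt\kappa\rceil$ iterations divide the squared distance by at least $4$. Restarting proves part 2. With identical clients, one client can run $H$ of these iterations per round, which proves part 3. ∎

## B Proof of Lemma 2

All gradients below are locally Lipschitz. It therefore suffices to bound Hessians almost everywhere.

**Removing the information at large inputs.** Fix a $C^2$ function $\chi$ with $\chi(u)=u$ for $u\le2\ell R^2$, with $\chi$ constant for $u\ge4\ell R^2$, and with
$$0\le\chi'\le1,\qquad -1/(\ell R^2)\le\chi''\le0 .$$
For regular $\phi$, define
$$u_\phi(x)=\ell\|x\|^2-\phi(x),\qquad \tilde\phi(x)=\ell\|x\|^2-\chi(u_\phi(x)).$$
Regularity gives
$$\frac\ell2\|x\|^2-\ell R\|x\|\le u_\phi(x)\le\ell\|x\|^2+\ell R\|x\| .$$
So $\tilde\phi$ and $\phi$ have the same value and gradient when $\|x\|\le R$. When $\|x\|\ge4R$, neither the value nor the gradient of $\tilde\phi$ depends on $\phi$. For $\|x\|\le4R$ we have $\|\nabla u_\phi\|\le9\ell R$. Hence
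$$\nabla^2\tilde\phi=2\ell(1-\chi')I+\chi'\nabla^2\phi-\chi''\,\nabla u_\phi\nabla u_\phi^\top$$
lies between $0$ and $83\ell I$.

Let $\tilde0$ be the function obtained from $\phi=0$, and put $\Gamma_\phi=\tilde\phi-\tilde0$. This function vanishes for $\|x\|\ge4R$. It satisfies $|\Gamma_\phi|\le12\ell R^2$ and $\|\nabla\Gamma_\phi\|\le18\ell R$ everywhere.

**Adding the clock.** Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ near $0$ and is supported in $(-1/2,1/2)$. For an absolute constant $C_1$ chosen below, set
$$\Delta=C_1\kappa R,\qquad Z=\frac{\Delta}{\eta\nu r^{H-1}},\qquad \tau_h=Z(1-r^h).$$
Then $\tau_{h+1}-\tau_h\ge\Delta$ for $h<H$. With $\sigma_1=1$ and $\sigma_2=-1$, define
$$F_c(x,\tau)=\frac\nu2\|x\|^2+\frac\nu2(\tau-\sigma_cZ)^2+\tilde0(x)+\sum_{h=0}^{H-1}\beta\Big(\frac{\tau-\sigma_c\tau_h}{\Delta}\Big)\Gamma_{\phi_{c,h}}(x).$$
The bumps have disjoint supports. A query addresses the stage whose bump has $\tau$ in its support, or stage $0$ if there is none. This proves (a).

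The Hessian of $F_c$ is the sum of the block-diagonal matrix
$$\operatorname{diag}\big(\nu I+(1-\beta)\nabla^2\tilde0+\beta\nabla^2\tilde\phi_{c,h},\ \nu\big)$$
and a matrix of norm at most
$$\frac{18\ell R\|\beta'\|_\infty}{\Delta}+\frac{12\ell R^2\|\beta''\|_\infty}{\Delta^2}.$$
This norm is at most $\mu$ for a large enough absolute $C_1$. So the Hessian lies between $\mu I$ and $(3\mu+83\ell)I\preceq LI$.

For $\|x\|\le R$, we have
$$\nabla F_c(x,\sigma_c\tau_h)=\big(\nu x+\nabla\phi_{c,h}(x),\ \nu\sigma_c(\tau_h-Z)\big).$$
By induction, gradient descent from $(x^*,0)$ visits the points $(x_{c,h},\sigma_c\tau_h)$. The clock coordinates cancel in the average. The hypothesis for $h=1$ thus says that $\nabla F(x^*,0)=0$. The hypothesis for $h=H$ then says that $\rho=0$. This proves (b).

Finally, $r^{H-1}\ge1/2$ gives $\nu Z\le2\Delta/\eta$. The other terms of $\nabla F_1-\nabla F_2$ are $O(\ell R)$. This proves (c). ∎

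## C Proof of Lemma 3

Recall that $1-\bar q^2\ge\delta$ and $\delta^2\ge2^{17}\nu/\ell$.

**Part (i).** Put $V=s/(\eta H)=32\nu/\delta$ and $\xi=U(a)$. Then $\|\xi\|^2\le3$ and $\gamma=-\nu\xi+V(1,-\bar q)$. Therefore $\|\gamma\|\le2V$, and
$$\langle\gamma,\xi\rangle\ge-3\nu+V\big[(1-\bar q^2)-a(1+\bar q^2)\big]\ge-3\nu+\frac{V\delta}2=13\nu .$$
Condition (2) follows from $8V^2=2^{13}\nu^2/\delta^2\le13\ell\nu$. The hinge vanishes on the ball of radius $13\nu/(4V)\ge\delta/10$.

**Part (ii).** Identify $\mathbb R^2$ with $\mathbb C$. Using the principal logarithm, put
$$\Omega=\log P-\log P'+k\log r .$$
Both $P$ and $P'$ have real part at least $1/2$, and each coordinate of $P-P'$ is at most $s$ in absolute value. Hence $|\log P-\log P'|\le2|P-P'|\le3s$. Also $|k\log r|\le2\eta\nu H=s\delta/16$. Thus $|\Omega|\le4s$.

Next, observe that
$$|U(a)|^2\ge1+\bar q^2-2a(1-\bar q^2),\qquad |W(a)|^2=1+\bar q^2-a(1-\bar q^2).$$
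Since $H\ge8$, both choices of $(P,P')$ satisfy $|P|^2-|P'|^2\ge3s\delta/4$. They also satisfy $|P|^2\le3$. Using $\log t\ge1-1/t$, we get
$$\operatorname{Re}\Omega\ge\frac{|P|^2-|P'|^2}{2|P|^2}-\frac{s\delta}{16}\ge\frac{s\delta}{16}.$$

Let $\omega=\Omega/|A|$. Define the path by $\xi\to re^{-\omega}\xi$ on the steps in $A$, and by $\xi\to r\xi$ on the others. It ends at $r^ke^{-\Omega}P=P'$. Norms decrease along it, and it stays real when $\bar q=0$.

It remains to check the steps in $A$. For these, $\gamma=r\xi(1-e^{-\omega})/\eta$, so (2) reads
$$2r|1-e^{-\omega}|^2\le\eta\ell\operatorname{Re}(1-e^{-\omega}).$$
We have $\operatorname{Re}\omega\ge0$ and $|\omega|\le16s/H\le1$. Hence $|1-e^{-\omega}|\le|\omega|$ and $\operatorname{Re}(1-e^{-\omega})\ge\frac12\operatorname{Re}\omega$. It therefore suffices to show that
$$4|\Omega|^2\le\eta\ell|A|\operatorname{Re}\Omega .$$
The left side is at most $64s^2$, and the right side is at least $\eta\ell Hs\delta/64$. Substituting $s=32\eta\nu H/\delta$, the inequality between these bounds is exactly $\delta^2\ge2^{17}\nu/\ell$. ∎

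## D Proof of Lemma 4

Write $x[j]=\langle v_j,x\rangle$. The links of one parity partition the coordinates $1,\dots,n$ into pairs and at most two singletons. So any sum of their terms is convex and $\ell$-smooth. All hinges vanish near the origin. By (2), the coefficient of link $0$ satisfies $|\gamma_2|\le\ell\|\xi\|/2\le\ell R$. Hence every such sum is regular.

Suppose that the pair of link $j$ equals $q^j\xi$ and that the link performs $\xi\to\xi'$. Then update (1) moves the pair to $q^j\xi'$. For link $0$, this statement concerns only the second coordinate. At $x^*$, every pair equals $q^jU(0)$ in this sense.

In both instances, stage $0$ gives $x_{c,1}[j]=q^j(1-s/H)$ for the owner of link $j$. It gives $x_{c,1}[j]=q^j(1+s/H)$ for the other client, who owns link $j-1$. The average is $x^*$.

In the split instance, the same formulas hold after $h$ steps with $hs/H$ in place of $s/H$. So the average is $x^*$ for every $h\le H$.

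In the relay instance, after $H_1$ steps we have
$$x_{c,H_1}[j]=\begin{cases}q^j\sqrt{1-s}&\text{if link } j \text{ is own},\\ q^j\sqrt{1+s}&\text{if link } j \text{ is foreign}.\end{cases}$$
The pair of each foreign link $j$ is therefore $q^jW(-s)$. The remaining stages move it to $q^jW(0)$, whatever $A_j$ is. Thus $x_{c,H}=x^*$ for both clients. The prescribed path of link $j$ depends on no set other than $A_j$.

All iterates lie in the span of the $v_j$, and their squared norms are at most $\sum_{j\ge0}3q^{2j}=R^2$. Lemma 2(b) completes the proof. ∎

## E Proof of Theorem 1

### E.1 Preliminaries

Within a round, neither client's queries depend on the other's replies. We may therefore cut each client's queries into consecutive *blocks* and interleave the blocks of the two clients. Number the blocks $b=1,\dots,B$ so that block $b$ belongs to the client $c\equiv b\pmod2$. Blocks may be empty. By definition, **link $b$ is foreign to the client that acts in block $b$.**

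The *truncated reply* to a query in block $b$ is the reply of Lemma 2(a), computed after deleting all links $j\ge b$. It depends only on the query, on $v_1,\dots,v_b$ and, in the relay instance, on $A_0,\dots,A_{b-1}$.

We take $n=B+\lceil1/\delta\rceil$. Since $\|w^*\|^2\le\sum_{j\ge1}q^{2j}$ and $\delta\le1/2$,
$$\sum_{j=B+1}^nq^{2j}\ge q^{2B}\big(1-q^{2(n-B)}\big)\|w^*\|^2\ge\frac12e^{-2\delta B}\|w^*\|^2 .\tag{3}$$

### E.2 Main Proof

If $H<8$, then $\delta_2=5120/\sqrt\kappa\le\delta_1$. The claim then follows from Theorem 2, which is proved independently in Appendix F.

Let $H\ge8$. We use the relay instance with $\delta=\delta_1$, which ensures $s\le1/2$. Cut each client's queries in each round into $\lceil K/\lfloor H/4\rfloor\rceil$ blocks of at most $\lfloor H/4\rfloor$ queries. Since $\lfloor H/4\rfloor\ge H/7$ and $K\ge H$, we have $B\le16TK/H$. Take any $d\ge2TK+n+1$.

We construct the instance while running the algorithm. Put $A_0=\{H_1,\dots,H-1\}$. For $b=1,\dots,B$:

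1. Choose a unit vector $v_b$ orthogonal to $v_1,\dots,v_{b-1}$ and to the $x$-parts of all earlier queries.
2. Answer the queries of block $b$ with truncated replies. These use only objects that have already been chosen.
3. Let $A_b$ be the set of stages in $\{H_1,\dots,H-1\}$ that no query of block $b$ addressed. Then $|A_b|\ge H/2-H/4=H/4$.

The algorithm now outputs $\hat w=(\hat x,\hat\tau)$. Complete the orthonormal family with $v_{B+1},\dots,v_n$, chosen orthogonal to $\hat x$ and to the $x$-parts of all queries. For $j>B$, put $A_j=A_0$. By Lemma 4, the resulting clients have $w^*=(x^*,0)$ and $\rho=0$.

We claim that every reply was correct for these clients. Consider a query $(x,\tau)$ in block $b$ that addresses stage $h$.

- For $j>b$, the vector $x$ is orthogonal to $v_j$ and $v_{j+1}$. The hinge of link $j$ vanishes near the origin, so it contributes neither value nor gradient.
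- Link $b$ is foreign to the acting client. If $h<H_1$, it is absent from the stage function. If $h\ge H_1$, then $h\notin A_b$, so the link is idle and its term is zero.

The deleted links therefore contribute nothing, which proves the claim.

Since the algorithm is deterministic, it produces the same output $\hat w$ on the final instance. As $\hat x$ is orthogonal to $v_j$ for all $j>B$, inequality (3) gives
$$\|\hat w-w^*\|^2\ge\sum_{j=B+1}^nq^{2j}\ge\frac12\exp\Big(-32\,\delta_1\frac KH\,T\Big)\|w^*\|^2 .\qquad∎$$

## F Proof of Theorem 2

We use the split instance with $\delta=\delta_2$, which ensures $s\le\delta/4$. Let each block consist of all queries of one client in one round, so that $B=2T$. Take $n$ as in Appendix E.1, and put $\vartheta=q^n\delta/20$. For
$$d\ge n+160(2TK+1)\,nR^2/\vartheta^2,$$
draw $(v_1,\dots,v_n)$ as a uniformly random orthonormal family, independently of the seed.

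First run the algorithm with truncated replies. The queries of block $b$ are then functions of the seed and of $v_1,\dots,v_b$. We count the output as one more vector of block $B$.

Let $x$ be the $x$-part of a vector of block $b$, with $\|x\|\le4R$, and let $j>b$. Given the seed and $v_1,\dots,v_b$, the vector $v_j$ is uniform on a unit sphere in dimension $d-b$. Chebyshev's inequality gives
$$\Pr\big(|\langle v_j,x\rangle|>\vartheta\big)\le\frac{16R^2}{\vartheta^2(d-n)} .$$
There are at most $(2TK+1)n$ such events. With probability at least $9/10$, none of them occurs. Assume this from now on.

Every truncated reply is then correct. Consider a query $(x,\tau)$ in block $b$.

- If $\|x\|>4R$, the reply does not depend on the stage functions.
- Otherwise, link $b$ is foreign and hence absent. For $j>b$, the pair of link $j$ has norm at most $\sqrt2\,\vartheta<q^j\delta/10$. By Lemma 3(i), its hinge vanishes near that pair.

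By induction over the queries, the truncated run coincides with the true run.

If $\|\hat x\|>4R$, then $\|\hat w-w^*\|\ge3R\ge\|w^*\|$. Otherwise $|\langle v_j,\hat x\rangle|\le\vartheta\le q^j/2$ for $B<j\le n$, and (3) gives
$$\|\hat w-w^*\|^2\ge\frac14\sum_{j=B+1}^nq^{2j}\ge\frac18e^{-4\delta_2T}\|w^*\|^2 .$$
By averaging, some fixed orthonormal family satisfies this bound with probability at least $9/10$ over the seed. ∎

## G Proof of Theorem 3

### G.1 Preliminaries

The fixed point $w^\dagger$ exists and is unique, because $\mathbb E_c\Phi_c$ is a contraction. Let $x^\dagger_{c,h}$ be the local gradient descent iterates started at $w^\dagger$. Put
$$y^\dagger_{c,h}=\nabla g_c(x^\dagger_{c,h}),\qquad m_c^\dagger=w^\dagger-x^\dagger_{c,H}.$$
Then $x^\dagger_{c,h+1}=\lambda x^\dagger_{c,h}-\eta y^\dagger_{c,h}$ and $\mathbb E_cm_c^\dagger=0$. The algorithm maintains $\mathbb E_cm_c=0$.

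Define
$$D_{c,h}(u)=g_c(u)-g_c(x^\dagger_{c,h})-\langle y^\dagger_{c,h},u-x^\dagger_{c,h}\rangle\ge0 .$$
This function is convex, and it is $(\lambda/\eta)$-smooth because $L-\mu\le\lambda/\eta$. We use the standard inequality [15, Theorem 2.1.5] that, for such a function $D$,
$$D(u)\ge D(u')+\langle\nabla D(u'),u-u'\rangle+\frac{\eta}{2\lambda}\|\nabla D(u)-\nabla D(u')\|^2 .\tag{4}$$
In the analysis we take the unused initial table to satisfy $y_{c,h}=\nabla g_c(u_{c,h})$, so this relation always holds.

### G.2 Main Proof

**One local step.** Fix $t,c,h$ and drop these indices. Condition on the past, and let $e=z-x^\dagger$. Define $u^+$ and $y^+$ as in the algorithm, whether or not the coin calls for them. Then $\mathbf E\hat y=y^+$ and
$$\mathbf E\|\hat y-y^\dagger\|^2=\|y^+-y^\dagger\|^2+\frac{1-\theta}{\theta}\|y^+-y\|^2 .$$
Apply (4) with $u'=u^+$, first at $u$ and then at $x^\dagger$. Add the two inequalities with weights $1-\theta$ and $\theta$. Since $(1-\theta)u+\theta x^\dagger-u^+=-\theta e$, we obtain
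$$\theta\langle y^+-y^\dagger,e\rangle\ge D(u^+)-(1-\theta)D(u)+\frac{\eta\theta}{2\lambda}\mathbf E\|\hat y-y^\dagger\|^2 .$$

The next error is $e'=\lambda e-\eta(\hat y-y^\dagger)$. When we expand its square and use the last inequality, the terms $\eta^2\mathbf E\|\hat y-y^\dagger\|^2$ cancel. This leaves
$$\mathbf E\|e'\|^2\le\lambda^2\|e\|^2-\frac{2\eta\lambda}{\theta}\big[D(u^+)-(1-\theta)D(u)\big].$$
The new table entry $u^{\rm new}$ equals $u^+$ with probability $\theta$, and $u$ otherwise. Hence
$$\mathbf ED(u^{\rm new})-(1-\theta^2)D(u)=\theta\big[D(u^+)-(1-\theta)D(u)\big].$$
Combining the last two displays gives
$$\mathbf E\Big[\|e'\|^2+\frac{2\eta\lambda}{\theta^2}D(u^{\rm new})\Big]\le\lambda^2\|e\|^2+2\eta\lambda(\theta^{-2}-1)D(u).\tag{5}$$

**The averaging step.** After step 1 of the sweep, put
$$a_c=z_c-x^\dagger_{c,H},\qquad b_c=m_c-m_c^\dagger,\qquad \bar a=\mathbb E_ca_c,\qquad n_c=a_c-\bar a+b_c .$$
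Then $\mathbb E_cn_c=0$, and after step 2 we have $z_c-w^\dagger=\bar a+n_c$. If averaging occurs, this error becomes $\bar a$, and $b_c$ becomes $b_c-\theta n_c$. Taking the expectation over the last coin,
$$\begin{aligned}
&\mathbf E\,\mathbb E_c\big[\|z_c-w^\dagger\|^2+\theta^{-2}\|m_c-m_c^\dagger\|^2\big]\\
&\qquad=\|\bar a\|^2+\mathbb E_c\big[(1-\theta)\|n_c\|^2+\theta^{-2}\|b_c\|^2-2\langle b_c,n_c\rangle+\theta\|n_c\|^2\big]\\
&\qquad=\mathbb E_c\|a_c\|^2+(\theta^{-2}-1)\,\mathbb E_c\|b_c\|^2 .
\end{aligned}\tag{6}$$

**One sweep.** After sweep $t$, define
$$\mathcal P_t=\mathbb E_c\|z_c-w^\dagger\|^2,\qquad \mathcal Q_t=\mathbb E_c\Big[\|m_c-m_c^\dagger\|^2+2\eta\sum_{h=0}^{H-1}\lambda^{2(H-h)-1}D_{c,h}(u_{c,h})\Big].$$
Multiply (5) by $\lambda^{2(H-1-h)}$, sum over $h$, average over clients, and use (6). This gives
$$\mathbf E\big[\mathcal P_t+\theta_t^{-2}\mathcal Q_t\big]\le\mathbf E\big[\lambda^{2H}\mathcal P_{t-1}+(\theta_t^{-2}-1)\mathcal Q_{t-1}\big].$$
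We have $\theta_1^{-2}-1=0$, and $\theta_t^{-2}-1=\lambda^{2H}\theta_{t-1}^{-2}$ for $t\ge2$. By induction, $\mathbf E\mathcal P_S\le\lambda^{2HS}\mathcal P_0$. Jensen's inequality now gives the error bound.

**Counting rounds.** End a round whenever averaging occurs, or whenever each client has made $H$ queries since the previous round ended. Use one last round to form the output. The expected number of averaging steps is $\sum_t\theta_t$, and the expected number of queries per client is $H\sum_t\theta_t$. So the expected number of rounds is at most $1+2\sum_t\theta_t$.

Put $\Lambda=\lambda^{2H}$. Since $\theta_t^{-2}\ge t\Lambda^t$,
$$\theta_t^2=\frac{1-\Lambda}{1-\Lambda^t}=(1-\Lambda)+\Lambda^t\theta_t^2\le2\eta\mu H+\frac1t .$$
Therefore $\sum_{t\le S}\theta_t\le2\sqrt S+S\sqrt{2\eta\mu H}$. ∎

## H Proof of Corollary 1

For $\epsilon\le1/64$, we have $\log(1/(8\epsilon))\ge\frac12\log(1/\epsilon)$. Theorems 1 and 2 with $K=H$ therefore give both lower bounds. Lemma 1 gives the deterministic upper bound, and also the $\sqrt\kappa$ term of the randomized one.

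For the remaining term, note that $w^\dagger=w^*$ under Assumption 1. Run Algorithm 1 with
$$S=\Big\lceil\frac{\log(6/\epsilon)}{2\eta\mu H}\Big\rceil .$$
By Theorem 3 and Markov's inequality, it misses the target accuracy with probability at most $1/6$. Its expected number of rounds is $O(\log(1/\epsilon)/\sqrt{\eta\mu H})$. Stop it if it exceeds six times this expectation, which happens with probability at most $1/6$. The stopped algorithm succeeds with probability at least $2/3$. ∎
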